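# The Limits of SiPPing: Which Condition Numbers Govern Provable Pruning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SiPP theorem of Baykal et al. bounds the error of a pruned network of width $n$ and depth $L$ by its sensitivity sums $S$, its sign complexities $\Delta$, and layer condition numbers $\kappa$ built from Frobenius norms. We determine how far $\kappa$ can be sharpened. With operator norms, the optimal budget for relative error $\varepsilon$ in wide networks is $\Theta(nL^2S\Delta^2\kappa^2/\varepsilon^2)$ weights. With the true Lipschitz constants of the remaining layers, no polynomial bound exists: every subnetwork, however it is retrained, may need $2^{\Omega(\kappa L)}$ weights per neuron. Such networks can nevertheless be described with a number of bits nearly linear in $n$. With condition numbers measured at the data, even this fails. We construct nine-layer ReLU networks with $S,\Delta,\kappa=O(1)$ that require $\Omega(n^2)$ weights and $\Omega(n^2)$ bits.

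## 1 Introduction

A pruning guarantee for a deep network has two parts. The first shows that each layer can be sparsified on the activations it normally receives. The second controls what happens when all layers are sparsified together. SiPP [1] handles the first part with data-informed sensitivities. For the second, it bounds the condition number of the map from a layer to the output by a product of Frobenius norms. That bound can be very loose: for orthogonal layers it is too large by a factor of up to $n^{(L-1)/2}$.

One would like to use the actual condition number instead. The difficulty is that sensitivities are measured in the unpruned network. Once an early layer is pruned, later layers receive activations on which the measurements may be wrong. We show that this difficulty can be overcome for operator norms, and that it defeats every pruning algorithm for the two finer notions below. Throughout, let
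$$\mu=L^2S\Delta^2\kappa^2/\varepsilon^2 .$$

| $\kappa$ is built from | Weights after pruning (worst case, failure probability $1/2$) | Bits of description |
|---|---|---|
| Frobenius norms [1] | $O(nL\mu\log(nL))$ | |
| operator norms | $\Theta(n\mu)$ | $\Omega(n\mu)$ and $\tilde O(nL\mu)$ |
| Lipschitz constants | $n\,2^{\Omega(\kappa L)}$ | $\Omega(n\mu)$ and $\tilde O(nL\mu)$ |
| amplification at the data | $\Omega(n^2)$, with $\mu=O(1)$ | $\Omega(n^2)$, with $\mu=O(1)$ |

Our contributions are:

1. A lower bound for pruning that is tight in all six parameters, with a modification of SiPP that attains it.
2. Networks in which any one layer can be pruned at no loss and all Lipschitz condition numbers are small, but which have no accurate sparse subnetwork. A compression theorem for the same class separates pruning from compression.
3. Networks that tolerate arbitrary perturbations of any single layer and yet cannot be compressed by any method.

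## 2 Related Work

**Sensitivity-based pruning.** Empirical sensitivity was introduced in [2] and extended to filters in [3]. SiPP [1] added deterministic pruning, general activations, and the norm-based bound studied here. These are upper bounds. We know of no earlier lower bound in their parameters.

**Error propagation.** Products of operator norms appear in the covering bounds of [4] and in the recent work of Shamir [5], together with $(2,1)$-norms or stable ranks. Shamir pays for sampling variance with the norm that a layer loses, and our shrinkage step uses related accounting. The compression theorem of [6] uses downstream Lipschitz factors, for analytic activations and low-dimensional inputs.

Arora et al. [7] avoid norm products through Jacobians and an additional smoothness assumption. Wei and Ma [8] compose covers using the Lipschitz constants of the remaining layers, an argument we reuse in Theorem 5. In [9] they argue that perturbations of all layers should be considered simultaneously. Theorem 6 proves that single-layer stability is indeed insufficient for compression, even with bounded sensitivities.

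**Lower bounds and redundancy.** Known barriers concern the geometry of loss sublevel sets [10], pruning at initialization [11], and neuron pruning in random networks [12]. Our examples instead use two classical ideas from fault tolerance: syndrome correction and von Neumann's majority voting [13]. Related self-repair behavior has been observed in language models [14].

## 3 Background

**Network notation.** Let $A^0(x)=x$, $Z^\ell(x)=W^\ell A^{\ell-1}(x)$, $A^\ell(x)=\phi^\ell(Z^\ell(x))$ and $f_\theta=A^L$. Each $\phi^\ell$ is 1-Lipschitz. All widths, including that of the input, are at most $n$. Norms are Euclidean for vectors and operator norms for matrices, and $0/0=0$. An *instance* is a network with an input distribution $\mathcal D$ on whose support $f_\theta$ and all $Z^\ell$ are nonzero. Suprema over $x$ range over this support.

**Sensitivity and sign complexity.** Fix a layer and write $a=A^{\ell-1}(x)$. As in [1], let $g_{ij}(x)=|w_{ij}a_j|/\sum_k|w_{ik}a_k|$, where $k$ ranges over the indices for which $(w_{ik},a_k)$ has the same signs as $(w_{ij},a_j)$. The sensitivity $s_{ij}=\sup_x g_{ij}(x)$ satisfies
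$$|w_{ij}a_j|\le s_{ij}\,(|W^\ell||a|)_i. \tag{1}$$
Empirical sensitivities are at most these suprema. We use suprema in place of the regularity assumptions of [1, 2], whose purpose is to obtain such inequalities from a sample.

Let $T^\ell(N)$ be the maximum over $i$ of the sum of the $s_{ij}$ with the $N$ largest omitted, and let $S^\ell=T^\ell(0)$. The sign complexity is $\Delta^\ell=\sup_x\||W^\ell||a|\|/\|Z^\ell(x)\|$, which is within a factor of 2 of the quantity in [1].

**Condition numbers.** Let $F^L=\phi^L$ and $F^\ell=F^{\ell+1}\circ W^{\ell+1}\circ\phi^\ell$, so that $F^\ell(Z^\ell(x))=f_\theta(x)$. Define
$$\lambda^\ell_{\rm F}=\prod_{k>\ell}\|W^k\|_F,\qquad \lambda^\ell_{\rm op}=\prod_{k>\ell}\|W^k\|,\qquad \lambda^\ell_{\rm Lip}=\operatorname{Lip}(F^\ell),$$
$$\lambda^\ell_{\rm pt}(x)=\sup_{e\ne0}\frac{\|F^\ell(Z^\ell(x)+e)-f_\theta(x)\|}{\|e\|}.$$
For each choice, put $\kappa^\ell_\bullet=\sup_x\lambda^\ell_\bullet\|Z^\ell(x)\|/\|f_\theta(x)\|$. Then $\kappa_{\rm pt}\le\kappa_{\rm Lip}\le\kappa_{\rm op}\le\kappa_{\rm F}$. For $S,\Delta,\kappa\ge1$, the class $\mathcal N_\bullet(n,L,S,\Delta,\kappa)$ contains the instances with $S^\ell\le S$, $\Delta^\ell\le\Delta$ and $\kappa_\bullet^\ell\le\kappa$ for all $\ell$.

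**Problem definition.** For $\varepsilon,\delta\in(0,1)$, a possibly random function $\hat f$ is *$(\varepsilon,\delta)$-accurate* if $\Pr(\|\hat f(x)-f_\theta(x)\|\le\varepsilon\|f_\theta(x)\|)\ge1-\delta$. A *reparameterization* has the same widths and activations as $\theta$, and arbitrary real weights. It is a *subnetwork* if its weights vanish wherever those of $\theta$ do. Subnetworks thus cover pruning followed by any retraining of the surviving weights.

Our lower bounds let the pruner know $\mathcal D$. By averaging, it suffices to prove them for deterministic $\hat f$.

With $N$ weights per neuron, the guarantee of [1] is
$$\varepsilon=O\Big(\sum_\ell\kappa^\ell_{\rm F}\Delta^\ell\varepsilon^\ell\Big).\tag{2}$$
Here $\varepsilon^\ell=T^\ell(N)$ for SiPPDet. For SiPPRand, where [1] describes the network-level argument as analogous, $\varepsilon^\ell=\sqrt{S^\ell\log(nL/\delta)/N}$.

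## 4 Method

**Pruning with shrinkage.** Given an integer $N\ge0$ and a number $m\ge1$, process each layer $W$ independently as follows.

1. Let $W_0$ contain the $N$ most sensitive weights of each row. Put $\tilde W=W-W_0$ and $T=T^\ell(N)$. Let $\tilde s$ be $s$ with the entries of those $N$ weights set to zero.
2. Define
$$r_{ij}=\tfrac12\Big(\frac{\tilde s_{ij}}T+\frac1n\Big),\quad d_j=\Big(\sum_i\frac{\tilde w_{ij}^2}{r_{ij}}\Big)^{1/2},\quad M_{ij}=\frac{\tilde w_{ij}}{d_j},\quad c_{ij}=\frac{M_{ij}^2}{r_{ij}},$$
and $D=\operatorname{diag}(d_j)$.
3. Independently set $\hat M_{ij}=M_{ij}/p_{ij}$ with probability $p_{ij}=\min\{1,m(r_{ij}+c_{ij})\}$, and $\hat M_{ij}=0$ otherwise.
4. Return $\hat W=(W_0+\hat MD)\Theta$, where $\Theta=\big(I+8D^2/(m\|W\|^2)\big)^{-1}$.

The last step is a ridge-type shrinkage. It damps the inputs whose errors the sampled weights would amplify.

**Quiet neurons.** Two of our hard instances hide a dense matrix $U$ from the sensitivities. Suppose that $u$ has entries in $[1,3]$, and that two further neurons $o,o'$ both equal 1. *Quiet neurons* have pre-activations
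$$\tau^2Uu+\tau(o-o')\mathbf 1,\tag{3}$$
and the next layer multiplies their outputs by $\tau^{-2}$. The positive and negative parts of (3) each contain a term of size $\tau$. The dense weight $\tau^2U_{ij}$ therefore has sensitivity at most $3\tau|U_{ij}|$. As $\tau\to0$, the contribution of these neurons to $\||W||a|\|$ also vanishes.

The factor $\tau^{-2}$ would normally make the condition number enormous. Our constructions prevent this by repairing every error in the quiet neurons.

## 5 Analysis

This section states the results and explains the arguments. Full proofs are in the supplementary material.

### Sensitivities as a factorization

Inequality (1) holds only on the data. The first lemma extracts from it a matrix $M$ that is well behaved on all vectors.

**Lemma 1 (Factorization).** *We have $\tilde W=MD$ and $|M_{ij}|=\sqrt{r_{ij}c_{ij}}$, with $\sum_jr_{ij}\le1$ and $\sum_ic_{ij}\le1$. Every $a$ that satisfies (1) also satisfies*
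$$\|Da\|^2\le2\min\{T,T^2\}\,\||W||a|\|^2 .$$

### The optimal budget for operator norms

**Theorem 2 (Error bound with shrinkage).** *The method of Section 4 returns a subnetwork with at most $(N+2m)nL$ weights in expectation. For each $x$ in the support, with probability at least $1-(L+1)e^{-2m}$,*
$$\frac{\|f_{\hat\theta}(x)-f_\theta(x)\|^2}{\|f_\theta(x)\|^2}\le\frac{32}m\sum_{\ell=1}^L(\kappa^\ell_{\rm op}\Delta^\ell)^2\min\{T^\ell(N),T^\ell(N)^2\}.$$

Taking $m=N\ge\frac12\log((L+1)/\delta)$ improves both forms of (2). The proof uses the sensitivities only through (1) at the point $x$. It therefore also applies to scaled empirical sensitivities whenever they satisfy (1).

**Theorem 3 (Optimal budget).** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold.*

*(a) Every instance in $\mathcal N_{\rm op}(n,L,S,\Delta,\kappa)$ has an $(\varepsilon,\delta)$-accurate subnetwork with $O(n\mu+nL\log(1/\delta))$ weights.*

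*(b) Let $L,\Delta,\kappa\ge2$, $S\ge7$, $\varepsilon\le\varepsilon_0$ and $n\ge\mu$. For some ReLU instance in this class, every $(\varepsilon,\frac12)$-accurate subnetwork has at least $cn\mu$ weights.*

*(c) Under the conditions of (b), a set of functions that contains an $(\varepsilon,\frac12)$-accurate one for each ReLU instance in the class has at least $2^{cn\mu}$ members.*

The hard instance accumulates a dense linear map in $L-1$ small increments. Each output must remain connected to many inputs.

### Lipschitz constants permit compression but not pruning

**Theorem 4 (Exponential lower bound).** *Let $\kappa$ be a multiple of 8, let $L\ge5$, and suppose that $q=2^{\kappa(L-4)/4}\ge1024$. Put $n=\kappa q$. There is a ReLU instance in $\mathcal N_{\rm Lip}(n,L,4,3,\kappa)$ for which every $(\frac1{400},\frac12)$-accurate subnetwork has more than*
$$\frac{q^{3/2}}2=\frac n{2\kappa}\,2^{\kappa(L-4)/8}$$
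*weights. Moreover, $\max_\ell T^\ell(4)$ can be made arbitrarily small.*

Thus $n^{3/2-o(1)}$ weights are necessary with five layers and $\kappa=O(\log n)$. They are also necessary with $\kappa=8$ and depth $O(\log n)$. In both cases, the bound (2) with $\kappa_{\rm Lip}$ would promise arbitrarily small error from four weights per neuron.

The network computes a Walsh–Hadamard transform quietly and checks the result with sparse layers. A dense last layer, idle on the data, corrects any discrepancy. Either dense layer can be made sparse with no error, but the two cannot be pruned together.

The next theorem shows that no counting of descriptions could prove this, since the whole class has short descriptions.

**Theorem 5 (Compression bound).** *Fix the widths, the activations and $R\ge4$. There is a set $\mathcal C$ of networks with*
$$\log|\mathcal C|=O\big(nL(\mu\log(2n\mu)+\log\log R)\big)$$
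*and the following property. Consider any instance in $\mathcal N_{\rm Lip}(n,L,S,\Delta,\kappa)$ whose nonzero $|w^\ell_{ij}|$ and whose $\lambda_{\rm Lip}^\ell$ lie in $[1/R,R]$. Some member of $\mathcal C$ has relative error at most $\varepsilon$ on its entire support.*

The members of $\mathcal C$ may be dense. Each is identified by a sparse approximation of its layers.

### Condition numbers at the data permit neither

**Theorem 6 (Incompressibility).** *There are absolute constants $c,C>0$ such that, for every large power of two $q$ and $n=5q$, some family of ReLU instances in $\mathcal N_{\rm pt}(n,9,3,C,C)$ has these properties.*

*(a) A set of functions that contains a $(\frac1{12},\frac12)$-accurate one for each instance has at least $2^{cn^2}$ members.*

*(b) For some instance, every $(\frac1{12},\frac12)$-accurate reparameterization has at least $cn^2$ nonzero weights.*

*Moreover, $\max_\ell T^\ell(3)$ can be made arbitrarily small.*

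These networks perform the same quiet computation at three different depths and return the median. A perturbation of one layer, of any size, ruins at most one copy. Each $g_{ij}$ is identically zero or varies by a factor of at most 9. One calibration point therefore estimates every sensitivity to a constant factor.

## 6 Conclusion

Of the four condition numbers considered, the operator-norm one is the smallest that supports a SiPP-type pruning theorem, and Theorem 3 gives its optimal form. The two finer ones can credit a network for error correction that pruning removes.

These are worst-case results, and our upper bounds are proved only for fully-connected layers. The bounds on description length differ by a factor of $L$ and logarithms. The restriction to subnetworks in Theorem 4 is necessary at logarithmic depth, where a rewired network could run the fast Walsh–Hadamard transform. For rewired networks of depth five, Section C gives a polynomial lower bound on the maximum fan-in. Their total size remains open.

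---

# Supplementary Material

Section A proves the upper bounds for operator norms. Section B gives two lower-bound tools and completes Theorem 3. Sections C and D treat $\kappa_{\rm Lip}$ and $\kappa_{\rm pt}$.

## A Error Guarantees for Pruning with Shrinkage

**Proof of Lemma 1.** The first claims follow from the definitions. Let $\rho=|W||a|$. By (1) and $\tilde s_{ij}\le2Tr_{ij}$,
$$\tilde w_{ij}^2a_j^2/r_{ij}\le2T\rho_i|\tilde w_{ij}a_j|.$$
Also $\sum_j|\tilde w_{ij}a_j|\le\min\{1,T\}\rho_i$. Summing over $i$ and $j$ gives the bound. ∎

**Lemma 7 (Shrinkage).** *Let $\beta=8/m$. For all vectors $a,\hat a$,*
$$\|W(\Theta\hat a-a)\|^2+\beta\|D\Theta\hat a\|^2\le\|W\|^2\|\hat a-a\|^2+\beta\|Da\|^2 .$$

*Proof.* Fix $j$, and put $t=\beta d_j^2/\|W\|^2$ and $\vartheta=1/(1+t)$. Then
$$(\vartheta\hat a_j-a_j)^2+t\vartheta^2\hat a_j^2=\vartheta(\hat a_j-a_j)^2+(1-\vartheta)a_j^2\le(\hat a_j-a_j)^2+ta_j^2 .$$
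Sum over $j$ and multiply by $\|W\|^2$. ∎

**Lemma 8 (Sampling error).** *Let $\Xi=\hat M-M$. For fixed vectors $y,v$ and real $t$,*
$$\mathbb E\,e^{t\langle y,\Xi v\rangle}\le\exp\Big(\frac{t^2\|y\|^2\|v\|^2}{32m^2}\Big),\qquad \Pr\Big(\|\Xi v\|^2>\frac{4\|v\|^2}m\Big)\le e^{-2m}.$$

*Proof.* The entries of $\Xi$ are independent and centered, and those with $p_{ij}=1$ vanish. Each other entry has variance at most $M_{ij}^2/p_{ij}\le c_{ij}/m$. It lies in an interval of length
$$\frac{|M_{ij}|}{p_{ij}}=\frac{\sqrt{r_{ij}c_{ij}}}{m(r_{ij}+c_{ij})}\le\frac1{2m}.$$
Hoeffding's lemma gives the first claim.

The variance bound gives $\mathbb E\|\Xi v\|\le\|v\|/\sqrt m$. As a function of the sampling indicators with $p_{ij}<1$, the norm $\|\Xi v\|$ is convex and $\|v\|/(2m)$-Lipschitz. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $s$ with probability at most $e^{-s^2/2}$ [15, Theorem 6.10]. Take $s=2\sqrt m$. ∎

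**Proof of Theorem 2.** In each layer $\sum_{ij}p_{ij}\le2mn$, which gives the size bound.

Fix $x$. Write $\hat A^\ell$ for the pruned activations and $\Pi_\ell=\prod_{k>\ell}\|W^k\|$. Using the matrices of layer $\ell$, define
$$y_\ell=\Pi_\ell W(\Theta\hat A^{\ell-1}-A^{\ell-1}),\qquad v_\ell=\Pi_\ell D\Theta\hat A^{\ell-1},$$
$$E_\ell=\beta\Pi_\ell^2\|DA^{\ell-1}\|^2,\qquad X_\ell=\Pi_\ell^2\|\hat A^\ell-A^\ell\|^2 .$$
The vectors $y_\ell,v_\ell$ depend only on the sampling in earlier layers, and $X_0=0$. Lemma 7 and the identity $\hat W=(W+\Xi D)\Theta$ give
$$\|y_\ell\|^2+\tfrac8m\|v_\ell\|^2\le X_{\ell-1}+E_\ell,\qquad X_\ell\le\|y_\ell+\Xi v_\ell\|^2.\tag{4}$$

Let $V=\sum_\ell E_\ell$, which is deterministic. If $V=0$, then (4) gives $X_L=0$. Otherwise put
$$\Gamma_\ell=\mathbf 1\{\|y_\ell\|^2\le2V\}\Big(2\langle y_\ell,\Xi v_\ell\rangle-\tfrac4m\|v_\ell\|^2\Big),\qquad \nu=\frac{16m}V .$$
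When the indicator is 1, Lemma 8 bounds the conditional expectation of $e^{\nu\Gamma_\ell}$ by
$$\exp\Big(\frac{\nu^2V\|v_\ell\|^2}{4m^2}-\frac{4\nu\|v_\ell\|^2}m\Big)=1.$$
Hence $\exp(\nu\sum_{k\le\ell}\Gamma_k)$ is a supermartingale. By the maximal inequality, all partial sums of the $\Gamma_k$ are below $V$ except with probability $e^{-16m}$. By Lemma 8, $\|\Xi v_\ell\|^2\le4\|v_\ell\|^2/m$ for all $\ell$ except with probability $Le^{-2m}$.

Suppose that both events hold. We claim that $X_\ell\le\sum_{k\le\ell}(E_k+\Gamma_k)$ for all $\ell$. If this holds for $\ell-1$, then (4) gives $\|y_\ell\|^2\le2V$, so the indicator is 1. Expanding the square in (4) then gives $X_\ell\le X_{\ell-1}+E_\ell+\Gamma_\ell$, which proves the claim. In particular $X_L\le2V$. Finally, Lemma 1 gives
$$E_\ell\le\tfrac{16}m(\kappa_{\rm op}^\ell\Delta^\ell)^2\min\{T^\ell(N),T^\ell(N)^2\}\,\|f_\theta(x)\|^2.\qquad∎$$

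**Proof of Theorem 3(a).** Take $N=0$ and $m=32\mu/L+\log(1/\delta)$. By Chernoff's bound, more than $6mnL$ weights survive with probability at most $e^{-2m}$. In that case return the zero network. Since $m\ge L+\log(1/\delta)$, the total failure probability is at most $(L+2)e^{-2m}\le\delta$. ∎

## B Lower Bounds for Operator Norms

**Lemma 9 (Unread inputs).** *Let $q\ge1024$, let $U\in\{\pm p^{-1/2}\}^{p\times q}$, and let $u$ be uniform on $\{1,3\}^q$. Suppose that $\psi_i(u)$ depends only on the coordinates in a set $I_i$, where $\sum_{i=1}^p|I_i|\le pq/2$. Then $\|\psi(u)-Uu\|\ge\sqrt q/80$ with probability at least $3/4$.*

*Proof.* At least $p/3$ rows have $r:=q-|I_i|\ge q/4$. For such a row, condition on the coordinates in $I_i$. Then $\sqrt p\,(\psi(u)-Uu)_i$ is a constant plus a sum of $r$ independent signs. Its values are spaced by 2, and each has probability at most $1/\sqrt r$.

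With $t=\sqrt q/32\ge1$, this variable lies in $[-t,t]$ with probability at most $(t+1)/\sqrt r\le1/8$. By Markov's inequality, with probability at least $3/4$ this happens for fewer than half of these rows. The squared error is then at least $(p/6)\,t^2/p=q/6144$. ∎

Say that a sign matrix $\hat Y$ *serves* $Y\in\{\pm1\}^{p\times t}$ if, in at least half of the columns, they differ in at most $p/16$ entries. Note that a vector within distance $\sqrt p/4$ of a sign vector has at most $p/16$ wrong signs.

**Lemma 10 (Counting).** *If $p\ge16$, at least $2^{pt/8}$ matrices are needed to serve $2^{(p-1)t}$ different matrices $Y$.*

*Proof.* By Hoeffding's inequality, a uniform column is within Hamming distance $p/16$ of a fixed one with probability at most $e^{-2(7/16)^2p}\le2^{-p/2}$. So one $\hat Y$ serves at most $2^{pt}\,2^t\,2^{-pt/4}$ matrices. At least $2^{pt/4-2t}\ge2^{pt/8}$ are therefore needed. ∎

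Fix an absolute constant $C_0\ge1$ such that, for all $t\le p$, at least half of the $p\times t$ sign matrices have norm at most $C_0\sqrt p$ [16, Theorem 4.4.5]. Call these matrices *admissible*. For a power of two $q$, let $h_1=\mathbf 1,h_2,\dots,h_q\in\{\pm1\}^q$ be the mutually orthogonal Walsh vectors.

**Proof of Theorem 3(b) and (c).** Put
$$C_1=\max\{500,24C_0\},\quad \varepsilon_0=\frac1{64C_1},\quad \gamma=\frac{2C_1\varepsilon}\kappa,\quad \alpha=\frac\gamma{L-1}.$$
Let $G$ be the largest power of two that is at most $(S-1)/6$. Let $q$ be the largest power of two that is at most $(\Delta-1)^2/(2\alpha^2)$, and put $p=Gq$. Then $q\ge1024$, $3p\le\mu\le n$ and $p=\Omega(\mu)$.

*Construction.* The network has $J=\lfloor n/(3p)\rfloor$ disjoint blocks. A block has state $(u,v,v')\in(\mathbb R^p)^3$ and a matrix $U\in\mathbb R^{p\times p}$ with $\|U\|\le1$. Each of its first $L-1$ layers applies
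$$(u,v,v')\mapsto(u,\ v+\alpha Uu,\ v'-\alpha Uu)$$
followed by ReLU. The last layer multiplies $u$ by $2/\kappa$ and copies $v$ and $v'$.

Split the coordinates of each $u$ into $G$ groups of size $q$. An input selects one of the $JG$ groups uniformly. It has entries in $\{1,3\}$ on that group and is zero elsewhere. The output on the selected block is
$$\big(2u/\kappa,\ \gamma(Uu)^+,\ \gamma(Uu)^-\big).$$
Since $\gamma\le2/\kappa$, its norm lies between $2\|u\|/\kappa$ and $2\sqrt2\|u\|/\kappa$.

*Parameters.* The product of all operator norms is at most $(1+\sqrt2\alpha)^{L-1}\le2$. Hence $\kappa_{\rm op}^\ell\le\kappa$.

Consider a neuron of $v$ or $v'$. Its weights of one sign from one group have total sensitivity at most 3, because the active entries lie in $[1,3]$. Its copying weight has sensitivity at most 1. Hence $S^\ell\le1+6G\le S$.

The $q$ active columns of $U$ have Frobenius norm at most $\sqrt q$, so $\||U|u\|\le\sqrt q\|u\|$. For $\ell<L$ we have $\|Z^\ell\|\ge\|A^\ell\|\ge\|A^{\ell-1}\|\ge\|u\|$. Therefore $\Delta^\ell\le1+\alpha\sqrt{2q}\le\Delta$. Also $\Delta^L=1$.

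*Decoding.* Given an approximate output with relative error at most $\varepsilon$, let $\psi=(\hat v-\hat v')/\gamma$ on the selected block. Since $\|u\|\le3\sqrt q$,
$$\|\psi-Uu\|\le\sqrt2\,\varepsilon\|f_\theta(x)\|/\gamma\le6\sqrt q/C_1.\tag{5}$$

*Part (b).* Let each $U$ be the orthogonal Walsh–Hadamard matrix, and let the active entries be uniform. In a subnetwork, $\psi_i$ can depend on $u_j$ only if an edge from $u_j$ to $v_i$ or $v_i'$ survives in some layer.

Suppose that at most $Jp^2/8$ weights survive. Then at least three quarters of the groups have at most $pq/2$ such pairs $(i,j)$. For each of these groups, Lemma 9 shows that (5) fails with probability at least $3/4$. The failure probability is thus at least $9/16$. Since $Jp^2=\Omega(n\mu)$, this proves (b).

*Part (c).* Let the active entries be $2\cdot\mathbf 1+h_k$, with $k$ uniform in $\{2,\dots,q\}$. For each block, choose an admissible $p\times G(q-1)$ matrix with columns $Y_{g,k}$. On group $g$, define
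$$Uh_1=0,\qquad Uh_k=\sqrt{q/p}\;Y_{g,k}/C_0\quad(k\ge2).$$
Then $\|U\|\le1$. Together the blocks give at least $2^{pt-J}\ge2^{(p-1)t}$ matrices $Y$, with $t=JG(q-1)$ columns.

By (5), the vector $C_0\sqrt{p/q}\,\psi$ is within $\sqrt p/4$ of the selected column. The signs decoded from an $(\varepsilon,\frac12)$-accurate function therefore serve $Y$. Lemma 10 applies, and $pt=\Omega(n\mu)$. ∎

## C Lipschitz Condition Numbers

**Proof of Theorem 4.** Put $K=\kappa/4$, which is even, and $b=L-4$. Then $q=2^{Kb}$. Index the coordinates of $\mathbb R^q$ by $K$ digits of $b$ bits each.

Let $H_k$ apply the orthogonal Walsh–Hadamard transform to digit $k$. It is a product of $b$ orthogonal *butterflies*. Each butterfly acts on one bit of that digit and has two nonzero entries in each row and column. Put
$$P_k=H_k\cdots H_1,\qquad Q_k=H_K\cdots H_{k+1},\qquad H=P_K=Q_0,$$
with $Q_K=I$. All entries of $H$ are $\pm q^{-1/2}$.

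*Construction.* A layer *stores* a signal $y\in\mathbb R^q$ if it has $2q$ neurons with pre-activations $(y,-y)$. The next layer reads the signal as the difference of their ReLU outputs. The input is $(u,1,1)$, with $u$ uniform on $\{1,3\}^q$.

- Layer 1 copies $u$. For each $k\in[K]$, it stores the quiet signal (3) with $U=P_k$.
- Layer 2 copies $u$, which we now call $y_0$. It stores $y_k$, defined as $\tau^{-2}$ times the $k$th quiet signal.
- Layers $3,\dots,b+2$ keep $y_1,\dots,y_K$ stored. They also compute $z_k=H_ky_{k-1}$ for $k\in[K]$, one butterfly per layer.
- Layer $b+3$ stores each $y_k$ and each discrepancy $\sigma_k=z_k-y_k$, for $k\in[K]$.
- Layer $b+4$ stores $y_K+\sum_kQ_k\sigma_k$.

Since $Q_kH_k=Q_{k-1}$, the last signal telescopes. For *arbitrary* vectors $y_0,\dots,y_K$,
$$y_K+\sum_{k=1}^KQ_k(H_ky_{k-1}-y_k)=Hy_0.\tag{6}$$
On the data, $y_k=z_k=P_ku$, $\sigma_k=0$ and $\|f_\theta(x)\|=\|u\|$. The width is at most $4Kq=n$.

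*Sensitivities and sign complexities.* In layer 1, the dense weights of a neuron have total sensitivity at most $3q\tau$, and there are two other weights. In the last layer, the weights leaving the $\sigma_k$ have sensitivity zero, and there are two others. All remaining neurons have fan-in at most 4. So $T^\ell(4)\le3q\tau$, and $S^\ell\le4$ for small $\tau$.

The sign complexity of layer 1 tends to 1 as $\tau\to0$. It is 1 in layers 2 and $L$, at most $\sqrt2$ in the butterfly layers, and $\sqrt5$ in layer $b+3$.

*Condition numbers.* For $\tau\le1$, every layer has $\|Z^\ell\|\le2\sqrt K\|u\|$. By (6), the maps $F^1$ and $F^2$ depend only on the copy of $u$. They apply ReLU, then $H$, then $y\mapsto(y^+,y^-)$, so they are 1-Lipschitz. So is $F^L$.

For any other $\ell$, the output signal is a sum of at most $2K$ distinct signals read from layer $\ell$, each multiplied by an orthogonal matrix. Reading is $\sqrt2$-Lipschitz, so $\operatorname{Lip}(F^\ell)\le2\sqrt K$. Hence $\kappa^\ell_{\rm Lip}\le4K=\kappa$ for all $\ell$.

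*Connected pairs.* Consider a subnetwork with $\mathcal B$ weights. Call $(j,i)$ *connected* if a surviving path joins input $u_j$ to one of the two output neurons with index $i$. Choose one path for each connected pair.

Its first edge enters some signal $k\in\{0,\dots,K\}$, where 0 denotes the copy of $u$. This edge changes only digits at most $k$ of the index. The middle of the path changes at most digit $k+1$. The last edge leaves either $y_K$, changing no digit, or $\sigma_{k'}$ with $k'\in\{k,k+1\}$, changing only digits above $k'$. There are two cases.

- If $k\ge K/2$, charge the pair to the first edge. That edge determines $j$ and the first $K/2$ digits of $i$.
- If $k<K/2$, then $k+1\le K/2$. Charge the pair to the last edge. That edge determines $i$ and the last $K/2$ digits of $j$.

Each edge is charged at most $\sqrt q$ times. So at most $\mathcal B\sqrt q$ pairs are connected.

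If $\mathcal B\le q^{3/2}/2$, Lemma 9 applies to the difference $\psi$ of the two output halves. It gives $\|\psi-Hu\|\ge\sqrt q/80$ with probability at least $3/4$. Relative error $1/400$ would instead give $\|\psi-Hu\|\le3\sqrt{2q}/400<\sqrt q/80$. ∎

**Remark.** In any ReLU network of depth $L$ and fan-in at most $N$, each $\psi_i$ depends on at most $2N^L$ inputs. So Lemma 9 forces $N>(q/4)^{1/L}$, whatever the wiring.

**Proof of Theorem 5.** We use the theorem of Batson, Spielman and Srivastava [17]. For finitely many vectors $v_e\in\mathbb R^d$ and $\eta\in(0,1)$, it provides weights $\alpha_e\ge0$, of which $O(d/\eta^2)$ are nonzero, such that
$$(1-\eta)\sum_ev_ev_e^\top\preceq\sum_e\alpha_ev_ev_e^\top\preceq(1+\eta)\sum_ev_ev_e^\top .$$
Take $\eta=1/(34\sqrt\mu)$.

*Describing a layer.* Apply Lemma 1 with $N=0$. Round each nonzero $d_j$ up to a power of two, and rescale $M$ and $c$ accordingly. The factorization properties persist, and now
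$$\|DA^{\ell-1}(x)\|\le2\sqrt{2S}\,\Delta\|Z^\ell(x)\|.$$
Let $v_{ij}=(\sqrt{r_{ij}}\,e_i,\ \operatorname{sgn}(M_{ij})\sqrt{c_{ij}}\,e_j)$. The matrix $\sum v_{ij}v_{ij}^\top$ has off-diagonal block $M$. It is at most $2I$, because $\langle v_{ij},(y,z)\rangle^2\le2r_{ij}y_i^2+2c_{ij}z_j^2$.

The cited theorem therefore gives a matrix with $O(n/\eta^2)$ nonzero entries that is within $2\eta$ of $M$ in norm. Round its entries to multiples of $\eta/n$, obtaining $\hat M$ with $\|\hat M-M\|\le3\eta$.

The description of the layer consists of $\hat M$, $D$ and $\lceil\log_2\lambda_{\rm Lip}^\ell\rceil$. The entries of $\hat M$ are $O(1)$, and each nonzero $d_j$ lies in $[1/R,3nR]$. So the description has $O(n\mu\log(2n\mu)+n\log\log R)$ bits.

*Decoding.* Let $\mathcal C$ contain one network for each list of $L$ descriptions that occurs. Suppose that $\theta'\in\mathcal C$ represents the list of $\theta$. Then $W^\ell-W'^\ell=(M-M')D$ with $\|M-M'\|\le6\eta$, and $\operatorname{Lip}(F'^\ell)\le2\lambda^\ell_{\rm Lip}$. Replacing one layer at a time gives
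$$f_\theta(x)-f_{\theta'}(x)=\sum_\ell\Big[F'^\ell(W^\ell A^{\ell-1}(x))-F'^\ell(W'^\ell A^{\ell-1}(x))\Big].$$
Only the activations of $\theta$ appear. The norm is therefore at most
$$\sum_\ell2\lambda_{\rm Lip}^\ell\cdot6\eta\cdot2\sqrt{2S}\,\Delta\|Z^\ell(x)\|\le34L\eta\sqrt S\,\Delta\kappa\|f_\theta(x)\|=\varepsilon\|f_\theta(x)\|.\qquad∎$$

## D Condition Numbers at the Data

**Proof of Theorem 6.** Take an admissible $q\times(q-1)$ matrix $Y$ with columns $Y_2,\dots,Y_q$. Define $U$ by $U\mathbf 1=\mathbf 1$ and $Uh_k=Y_k$ for $k\ge2$. Then $\|U\|\le C_0+1$.

The input is $(u,o,o')=(2\cdot\mathbf 1+h_k,1,1)$, with $k$ uniform in $\{2,\dots,q\}$. Thus $Uu=2\cdot\mathbf 1+Y_k\in\{1,3\}^q$.

*Construction.*

- Layers 1 to 6 copy $u$. Each also has neurons $o$ and $o'$, *both* of which copy the previous layer's $o$.
- Layers 1, 3 and 5 each contain $q$ quiet neurons (3).
- Layers 2, 4 and 6 multiply the preceding quiet outputs by $\tau^{-2}$ and place them in a new register. The three registers $y_1,y_2,y_3$ are copied through layer 7.
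- Layer 7 also computes $w=(y_1-y_2)^+$.
- Layer 8 computes $y_1-w$, $(y_3-y_1+w)^+$ and $(y_3-y_2-w)^+$.
- Layer 9 outputs the first of these plus the second minus the third.

Coordinatewise, $y_1-w=\min\{y_1,y_2\}$ and $y_2+w=\max\{y_1,y_2\}$. The output is therefore the coordinatewise median, for all nonnegative register contents. On the data it equals $Uu$. The width is at most $4q+2\le n$.

*Sensitivities and sign complexities.* Every neuron that is not quiet has fan-in at most 3. By Section 4, $T^\ell(3)\to0$ as $\tau\to0$, and $S^\ell\le3$ for small $\tau$. Each layer contains $u$ or $Uu$, so $\|Z^\ell\|\ge\sqrt q$. For small $\tau$ we also have $\|Z^\ell\|\le\||W^\ell||A^{\ell-1}|\|=O(\sqrt q)$. Hence $\Delta^\ell=O(1)$.

Each activation is identically zero or varies by a factor of at most 3. This gives the claim about $g_{ij}$ in Section 5.

*Condition numbers.* Since $\|Z^\ell\|=O(\|f_\theta(x)\|)$, it suffices to bound $\lambda^\ell_{\rm pt}$. For $\ell\ge7$, the remaining matrices have bounded norm.

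For $\ell\le6$, add an arbitrary vector $e$ to $Z^\ell$. Consider the register whose quiet neurons lie in layer $t\in\{1,3,5\}$.

- If $t<\ell$, the register already exists in layer $\ell$. It changes by at most $\|e\|$.
- If $t\ge\ell+2$, then $o=o'$ in layer $t-1$. The register becomes $(U\tilde u)^+$ with $\|\tilde u-u\|\le\|e\|$, so it changes by at most $\|U\|\|e\|$.

At most one $t$ lies in $\{\ell,\ell+1\}$. So two registers change by at most $(C_0+1)\|e\|$ each. In every coordinate the median lies between these two registers. Hence $\lambda_{\rm pt}^\ell\le\sqrt2(C_0+1)$.

*Part (a).* Relative error $1/12$ implies absolute error at most $\sqrt q/4$. Thresholding the outputs of an accurate function at 2 therefore gives a matrix that serves $Y$. By Lemma 10, at least $2^{q(q-1)/8}$ such matrices are needed.

*Part (b).* We use Warren's bound in the form of [18, Lemma 17]. It states that $P$ polynomials of degree at most $d$ in $\mathcal B\le P$ variables have at most $2(2ePd/\mathcal B)^{\mathcal B}$ patterns of positive and nonpositive values.

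Let $P=225q^2$. This bounds both the number of weight positions and the number of neuron–input pairs in a layer. There are at most $(eP/\mathcal B)^{\mathcal B}$ ways to choose $\mathcal B\le q^2$ positions. Fix one, and treat its weights as variables.

Once the activation patterns of the earlier layers are fixed on all inputs, the pre-activations of the next layer are polynomials of degree at most 9. Apply Warren's bound to layers 1 to 8 in turn, and then to the last pre-activations minus 2. The number of thresholded output matrices is at most
$$2^9(18eP/\mathcal B)^{10\mathcal B}.$$
Take $\mathcal B=\lfloor c'q^2\rfloor$ for a small absolute constant $c'>0$. For large $q$, this count is below $2^{q(q-1)/8}$. By Lemma 10, some admissible $Y$ is served by none of these matrices. Its instance has no accurate reparameterization with at most $\mathcal B$ weights. ∎
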